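\documentclass[aps,onecolumn,a4paper,11pt,tightenlines,nofootinbib,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Pu}{P_{\mathrm{u}}}

\begin{document}

\title{Secrecy by Elementary Means:\\
Short Proofs for Covariant Classical--Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a classical--quantum wiretap channel whose finite-dimensional outputs
are orbits of a finite group, Hayashi and Salek expressed the private
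information of a translated-noise encoder through group convolution. They
proved that this rate is achievable with exponentially small leakage, and
exhibited a binary channel on which it witnesses nonadditivity. We give
elementary proofs of these three theorems as stated. The convolution formula
keeps its original short argument. For secrecy, one splitting of Eve's
states and the Cauchy--Schwarz inequality replace the sandwiched R\'enyi
hashing theorem, at the price of a weaker exponent, whose value the theorem
does not specify. Reliability still comes from the ordinary channel coding
theorem. For the witness, we write entropy differences as integrals of
log-determinants. The single-use entropy difference is then a power series
with nonnegative even coefficients, and the two-use estimate reduces to a
comparison of cubic polynomials and nine logarithms, with no root isolation
or interval arithmetic.
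\end{abstract}

\maketitle

\section{Introduction}

In a classical--quantum (cq) wiretap channel, Alice chooses a letter $x$,
Bob obtains a state $W^B_x$, and Eve obtains a state $W^E_x$. A randomized
encoder with auxiliary variable $V$ yields the private rate $I(V;B)-I(V;E)$
\cite{CK,Devetak}. Encoders acting on several letters can do strictly better
than single-letter ones, as Tikku, Berta and Renes showed \cite{TBR} in a
study that builds on the key-distribution codes of \cite{SRS}.

Hayashi and Salek \cite{HS} consider channels covariant under a finite group
and encoders $X=VZ$, with $V\sim P_3$ and $Z\sim P_1$ independent. Their
main result is that the private information of this encoder equals
\begin{equation}
\Delta(P_3*P_1)-\Delta(P_1),
\label{eq:rate}
\end{equation}
where $\Delta$ is Bob's output entropy minus Eve's
\cite[Theorem~IV.1]{HS}, and that constant-composition coding and universal
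hashing achieve every nonnegative rate below it \cite[Theorem~V.3]{HS}.
Their remaining theorem evaluates \eqref{eq:rate} for two uses of a channel
with zero single-use private information \cite[Theorem~VIII.1]{HS}. A sequel
treats the optimization of $P_1$ and $P_3$ \cite{SH}.

We reprove all three theorems. The formula \eqref{eq:rate} and its
consequences for the single-use private information take a few lines. Here
we only condense the argument of \cite{HS} and claim no new idea. The
substantial work in \cite{HS} lies in the secrecy estimate and in the
witness, and these are the proofs that we replace.

The secrecy proof in \cite{HS} imports a hashing bound of Wu, Long and
Hayashi \cite{WLH} and the continuity of the sandwiched R\'enyi divergence
at order one. Bounds of this kind have been derived by norm interpolation
\cite{Dupuis}, from measured smooth entropies \cite{RT}, and from hypothesis
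testing with quadratic constraints \cite{RC}. Those methods give sharp
exponents, whereas the theorem requires only a positive one. We obtain it by
splitting each of Eve's states into two matrices, one small in trace norm
and one small in a weighted Hilbert--Schmidt norm. The pieces need not be
Hermitian, so the splitting can be done entry by entry. No pinching, typical
subspace, operator convexity or interpolation is used.

This proof combines known ideas. The weighted second-moment estimate is that
of Renner's leftover hash lemma \cite{Renner}. Regula and Tomamichel apply
such estimates to nonpositive operators \cite{RT}, and the factor of two
needed for general universal$_2$ families appears in \cite{TRT}. The weights
of our splitting are those of Nussbaum and Szko{\l}a \cite{NS}, and Li
truncated by eigenvalue ratios in hypothesis testing \cite{Li}. Exponential
leakage bounds in terms of the traces $\Tr\rho^{1+t}\sigma^{-t}$ go back to
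Hayashi \cite{H1,H2}.

For the witness, \cite{HS} bounds a second derivative under two numerical
hypotheses, and then encloses eight eigenvalues by seventy bisections each,
followed by interval arithmetic. We use one identity for both steps, the
integral representation of entropy through the characteristic polynomial
\cite{Fannes,JM}. The converse then needs a single inequality, the threshold
condition of \cite{TBR}. The two-use statement is itself a numerical
enclosure, so some arithmetic remains; it is displayed in
Section~\ref{sec:two} and can be done by hand.

Section~\ref{sec:bound} derives the preprocessing bound,
Section~\ref{sec:operational} proves its achievability, and
Section~\ref{sec:witness} treats the witness.

\section{The covariant preprocessing bound}\label{sec:bound}

\subsection{Notation}

We work in finite dimension with natural logarithms. The symbols $H$,
$\|\cdot\|_1$ and $\|\cdot\|_2$ stand for the entropy
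$H(\rho)=-\Tr\rho\log\rho$ of a positive semidefinite matrix, the trace norm
and the Hilbert--Schmidt norm. We use the Cauchy--Schwarz inequality also in
the form $\|AB\|_1\le\|A\|_2\|B\|_2$.

Let $G$ be a finite group. A \emph{group-orbit channel} has outputs
$W^R_g=U_{R,g}\rho_RU_{R,g}^\dagger$ for $g\in G$ and $R\in\{B,E\}$, where
$\rho_R$ is a state and $U_R$ a possibly projective unitary representation.
For a distribution $P$ on $G$, put
\[
W^R_P:=\sum_gP(g)W^R_g,\qquad \Delta(P):=H(W^B_P)-H(W^E_P).
\]
We write $L_vP$ for the law of $vZ$ with $Z\sim P$, so that
$P_3*P_1=\sum_vP_3(v)L_vP_1$, and $\Pu$ for the uniform law. The supremum of
$I(V;B^n)-I(V;E^n)$ over all joint laws of $(V,X^n)$ is denoted by
$C^{(n)}$. Taken $n$ times, the channel is a group-orbit channel for $G^n$;
we call its entropy difference $\Delta_n$.

\subsection{The convolution formula}

\begin{theorem}[{\cite[Theorem~IV.1]{HS}}]\label{thm:main}
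On a group-orbit channel, the encoder $X=VZ$ with independent $V\sim P_3$
and $Z\sim P_1$ satisfies
\begin{equation}
I(V;B)-I(V;E)=\Delta(P_3*P_1)-\Delta(P_1).
\label{eq:identity}
\end{equation}
Hence
\begin{equation}
C^{(1)}\ \ge\ \max_{P_1,P_3}\bigl[\Delta(P_3*P_1)-\Delta(P_1)\bigr]
\ \ge\ \Delta(\Pu)-\min_P\Delta(P),
\label{eq:chain}
\end{equation}
with equality throughout if $\Pu$ maximizes $\Delta$.
\end{theorem}

\begin{proof}
For any encoder, writing $I(V;R)=H(R)-H(R|V)$ for both receivers gives
\begin{equation}
I(V;B)-I(V;E)=\Delta(P_X)-\bbE_V\,\Delta(P_{X|V}).
\label{eq:gap}
\end{equation}
Translating $P$ by $v$ conjugates $W^R_P$ by $U_{R,v}$, so
$\Delta(L_vP)=\Delta(P)$. For $X=VZ$ we have $P_{X|V}=L_VP_1$, and
\eqref{eq:gap} becomes \eqref{eq:identity}. Since $\Pu*P=\Pu$, this gives
\eqref{eq:chain}. Finally, \eqref{eq:gap} implies
$C^{(1)}\le\max\Delta-\min\Delta$, which is the last member of
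\eqref{eq:chain} when $\Pu$ is a maximizer.
\end{proof}

Identity \eqref{eq:gap} and an upper bound of this form also appear in
\cite[Section~3]{TBR}, following the classical treatment in \cite{OU}.

\section{Operational realization}\label{sec:operational}

\subsection{Codes, hashes and the statement}

Fix $P_1$ and $P_3$. Multiplying each input letter by fresh noise
$Z\sim P_1$ produces the memoryless channels
$\widetilde W^R_v:=W^R_{L_vP_1}$. In this section $I(V;B)$ and $I(V;E)$
refer to these channels with $V\sim P_3$.

Let $\sK=\sM\sL$. A random map $F:\{1,\dots,\sK\}\to\{1,\dots,\sM\}$,
selected by a public seed, is \emph{balanced universal$_2$} if all its
fibers have size $\sL$ and $\Pr[F(i)=F(j)]\le1/\sM$ for $i\ne j$. Such maps
exist for all $\sM,\sL$: a uniformly chosen balanced map has collision
probability $(\sL-1)/(\sK-1)\le1/\sM$.

Given a uniform message $m$ and a code $\phi_N:\{1,\dots,\sK_N\}\to G^N$,
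Alice picks $i$ uniformly in $F^{-1}(m)$ and sends $\phi_N(i)$ through the
randomized channel. Bob decodes $i$ and applies $F$. The leakage is
$\delta_N:=\|\rho_{ME^N}-\rho_M\otimes\rho_{E^N}\|_1$. We call a sequence of
codes \emph{admissible} if all words of $\phi_N$ have one type $Q_N$, with
$\supp Q_N\subseteq\supp P_3$ and $Q_N\to P_3$.

As in the statement in \cite{HS}, Bob's codes are supplied by the
constant-composition coding theorem for cq channels \cite{Holevo,SW,Winter},
which does not involve Eve. It says that if
$\limsup_N N^{-1}\log\sK_N<I(V;B)$, there are admissible codes of sizes
$\sK_N$ whose average decoding error over $\widetilde W^B$ tends to zero.

\begin{theorem}[{\cite[Theorem~V.3]{HS}}]\label{thm:ach}
Take any pair $(P_1,P_3)$ on a group-orbit channel, any admissible codes,
and any balanced universal$_2$ families with
\begin{equation}
\liminf_{N\to\infty}\frac1N\log\sL_N>I(V;E).
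\label{eq:sacrifice}
\end{equation}
Then $\bbE_F\,\delta_N$ decays exponentially in $N$. Every rate $R$ with
$0\le R<\Delta(P_3*P_1)-\Delta(P_1)$ is therefore achievable with vanishing
average error and leakage, using one fixed public seed for each $N$.
\end{theorem}

\subsection{A hashing bound by entrywise splitting}

\begin{lemma}\label{lem:hash}
Suppose that $i$ is uniform on $\{1,\dots,\sK\}$, Eve holds the state
$\rho_i$, and $M=F(i)$ for a balanced universal$_2$ map $F$ independent of
$i$. For every invertible state $\sigma$ and $0<t\le1$,
\[
\bbE_F\|\rho_{ME}-\rho_M\otimes\rho_E\|_1\le4\sqrt q,\qquad
q:=\sL^{-t}\max_i\Tr\rho_i^{1+t}\sigma^{-t}.
\]
\end{lemma}

\begin{proof}
Put $\xi_{mi}:=\mathbf 1[F(i)=m]-1/\sM$. For any family of matrices
$A=(A_i)$ define the seminorm
\[
d(A):=\bbE_F\sum_m\Bigl\|\frac1\sK\sum_i\xi_{mi}A_i\Bigr\|_1 .
\]
The quantity to be bounded is $d(\rho)$. We claim that
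\begin{equation}
d(A)\le2\max_i\|A_i\|_1,\qquad
d(A)^2\le\frac2\sL\max_i\|\sigma^{-1/2}A_i\|_2^2 .
\label{eq:two_bounds}
\end{equation}
The first bound follows from $\sum_m|\xi_{mi}|\le2$. For the second, apply
$\|Y\|_1\le\|\sigma^{-1/2}Y\|_2$ and then Cauchy--Schwarz in $(F,m)$:
\[
d(A)^2\le\frac{\sM}{\sK^2}\sum_{i,j}c_{ij}\Tr A_i^\dagger\sigma^{-1}A_j,
\qquad
c_{ij}:=\bbE_F\sum_m\xi_{mi}\xi_{mj}=\Pr[F(i)=F(j)]-\frac1\sM .
\]
Balance gives $\sum_jc_{ij}=0$, and universality gives $c_{ij}\le0$ for
$j\ne i$. Thus $\sum_j|c_{ij}|=2c_{ii}\le2$, and the claim follows.

Now fix $i$. Let $\{e_a\}$ and $\{f_b\}$ be orthonormal eigenbases of
$\rho_i$ and $\sigma$, with eigenvalues $\lambda_a$ and $\mu_b$, and write
\[
\rho_i=\sum_{a,b}\lambda_a\langle f_b|e_a\rangle\,\ket{f_b}\!\bra{e_a},
\qquad
w_{ab}:=\lambda_a|\langle f_b|e_a\rangle|^2,\qquad
r_{ab}:=\frac{\lambda_a}{\sL\mu_b}.
\]
Let $A_i$ collect the terms with $r_{ab}>1$, and $B_i$ the others. Then
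$A_i=T\rho_i^{1/2}$, where $T$ is $A_i$ with $\sqrt{\lambda_a}$ in place of
$\lambda_a$. Since the matrices $\ket{f_b}\!\bra{e_a}$ are orthonormal,
\[
\|A_i\|_1^2\le\|T\|_2^2=\sum_{r_{ab}>1}w_{ab},\qquad
\frac1\sL\|\sigma^{-1/2}B_i\|_2^2=\sum_{r_{ab}\le1}w_{ab}\,r_{ab}.
\]
Each sum is at most
$\sum_{a,b}w_{ab}r_{ab}^t=\sL^{-t}\Tr\rho_i^{1+t}\sigma^{-t}\le q$. By
\eqref{eq:two_bounds}, $d(\rho)\le d(A)+d(B)\le(2+\sqrt2)\sqrt q$.
\end{proof}

\subsection{Secrecy and achievability}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
For $v\in\supp P_3$ let $\omega_v:=\widetilde W^E_v$. Restrict Eve's space
to the support of $\sigma:=\sum_vP_3(v)\omega_v$, which carries every
$\omega_v$, and set $\psi_v(t):=\log\Tr\omega_v^{1+t}\sigma^{-t}$. Eve's
state for a codeword is a tensor product, so Lemma~\ref{lem:hash} with
$\sigma^{\otimes N}$ gives
\begin{equation}
\bbE_F\,\delta_N\le4\exp\Bigl[-\frac N2\Bigl(\frac tN\log\sL_N
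-\sum_vQ_N(v)\psi_v(t)\Bigr)\Bigr].
\label{eq:leak}
\end{equation}
The trace defining $\psi_v$ is a finite sum of exponentials in $t$. We have
$\psi_v(0)=0$ and $\psi_v'(0)=\Tr\omega_v(\log\omega_v-\log\sigma)$, hence
$\sum_vP_3(v)\psi_v(t)=tI(V;E)+O(t^2)$. By \eqref{eq:sacrifice} and
$Q_N\to P_3$, the inner bracket in \eqref{eq:leak} has a positive lower
limit for a small fixed $t$. This is the exponential decay.

Given $R$, identity \eqref{eq:identity} lets us pick $R'$ with
$I(V;E)<R'<I(V;B)-R$. Use reliable admissible codes with
$\sM_N=\lfloor e^{NR}\rfloor$ and $\sL_N=\lceil e^{NR'}\rceil$, and fix a
seed whose leakage is at most the average. The index $i$ is uniform for
every seed, so Bob's error still tends to zero.
\end{proof}

\section{The nonadditivity witness}\label{sec:witness}

In the hybrid binary channel, Bob receives the input bit $x$ flipped with
probability $p$, and Eve receives $\sqrt p\,\ket0+(-1)^x\sqrt{1-p}\,\ket1$.
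This is a group-orbit channel for $\mathbb Z_2$. We list distributions on
two bits in the order $(00,01,10,11)$.

\begin{theorem}[{\cite[Theorem~VIII.1]{HS}}]\label{thm:witness}
The hybrid binary channel with $p=0.1242$ has $C^{(1)}=0$. For
$P_1=(0.364,0.217,0.217,0.202)$ and $P_3=(0,\frac12,\frac12,0)$, the rate
$R_2:=\frac12[\Delta_2(P_3*P_1)-\Delta_2(P_1)]$ obeys
\[
10^{-6}<R_2<1.1\times10^{-6}.
\]
In particular, $C^{(2)}\ge2R_2>0=2C^{(1)}$.
\end{theorem}

Both parts rest on the following known formula (cf.~\cite{Fannes,JM}).

\begin{lemma}\label{lem:det}
If $A,B\ge0$ are matrices of equal size and equal trace, then
\[
H(A)-H(B)=\int_0^\infty\log\frac{\det(s+A)}{\det(s+B)}\,ds .
\]
\end{lemma}

\begin{proof}
The integrand is the derivative of $H(s+B)-H(s+A)$. This function tends to
zero as $s\to\infty$, because
$(s+\lambda)\log(s+\lambda)=s\log s+\lambda(1+\log s)+O(1/s)$.
\end{proof}

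Below, $a:=1-2p$, $u:=a^2$, $\kappa:=p(1-p)$ and $k:=4\kappa=1-u$. At
$p=0.1242$ we have $u=0.56490256$ and $k=0.43509744$.

\subsection{The single-use converse}

\begin{proof}[Proof of Theorem~\ref{thm:witness}, single-use part]
Parametrize the input law by $z=\bbE(-1)^X$ and put $y=2s+1$. Then
$4\det(s+W^R_P)$ equals $y^2-uz^2$ for Bob and $y^2-u-kz^2$ for Eve. The
functions
\[
f(y):=\frac u{y^2},\qquad g(y):=\frac k{y^2-u}
\]
are integrable on $[1,\infty)$ with values in $(0,1]$. For $|z|<1$,
Lemma~\ref{lem:det} therefore gives
\begin{equation}
\Delta(z)-\Delta(0)=\frac12\int_1^\infty\log\frac{1-z^2f}{1-z^2g}\,dy
=\sum_{j\ge1}\frac{z^{2j}}{2j}\int_1^\infty(g^j-f^j)\,dy .
\label{eq:series}
\end{equation}
With $\gamma:=1-k/u>0$ we have $g-f=\frac uk\,g\,(f-\gamma)$, so $g-f$ and
$f-\gamma$ have the same sign. Together with the convexity of $x^j$, this
yields
\[
g^j-f^j\ \ge\ jf^{j-1}(g-f)\ \ge\ j\gamma^{j-1}(g-f).
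\]
All coefficients in \eqref{eq:series} are thus nonnegative if the first one
is. Since $\log\frac{1-p}p>\log7.05>1.952$,
\[
2a\int_1^\infty(g-f)\,dy=k\log\frac{1-p}p-2a^3>0.84929-0.84917>0 .
\]
Hence $\Delta$ is convex on $(-1,1)$, and on $[-1,1]$ by continuity. By
Jensen's inequality \eqref{eq:gap} is never positive, and it vanishes for
constant $V$.
\end{proof}

\subsection{The two-use rate}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:witness}, two-use part]
Put $c=0.132$, $\zeta=0.162$ and
\[
P^z:=\tfrac14\,(1+c+2z,\ 1-c,\ 1-c,\ 1+c-2z).
\]
Under $P^z$ each sign $(-1)^{X_i}$ has mean $z$, and their product has mean
$c$. Since $P_1=P^\zeta$ and $P_3*P_1$ is the translate of $P^0$ by $01$,
\[
2R_2=\Delta_2(P^0)-\Delta_2(P^\zeta).
\]
Bob's output law is $P^z$ with $(c,z)$ replaced by $(uc,az)$, so only his
probabilities $(1+uc\pm2az)/4$ depend on $z$. Eve's state has the
eigenvector $\ket{01}-\ket{10}$ with the constant eigenvalue $(1-c)\kappa$.
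In the basis $\ket{00},\ket{11},(\ket{01}+\ket{10})/\sqrt2$, its remaining
block is
\[
S_z=\begin{pmatrix}
p^2&c\kappa&zp\sqrt{2\kappa}\\
c\kappa&(1-p)^2&z(1-p)\sqrt{2\kappa}\\
zp\sqrt{2\kappa}&z(1-p)\sqrt{2\kappa}&(1+c)\kappa
\end{pmatrix}.
\]
Thus $\det(s+S_z)=s^3+e_1s^2+e_2s+e_3$, where
$e_1=1-(1-c)\kappa=0.90558385552$ and
\[
e_2=(1-c^2)\kappa^2+\kappa(1-2\kappa)(1+c-2z^2),\qquad
e_3=(1-c)\kappa^3\bigl[(1+c)^2-4z^2\bigr].
\]

We compare $S_z$ with a diagonal matrix $D_z$ of exactly the same trace. The
following table defines $D_0$ and $D_\zeta$ and lists Bob's two variable
probabilities. The entries $x$ are exact, and each value of $-x\log x$ is
correct to within $10^{-9}$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\quad}l@{\qquad}l@{\quad}l}
\toprule
&\multicolumn{2}{c}{$z=0$}&\multicolumn{2}{c}{$z=\zeta$}\\
&$x$&$-x\log x$&$x$&$-x\log x$\\
\midrule
Bob  &0.26864178448&0.353096433&0.32952138448&0.365806311\\
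     &0.26864178448&0.353096433&0.20776218448&0.326469435\\
\midrule
$D_z$&0.76729983   &0.203240569&0.77406239   &0.198239547\\
     &0.12313257552&0.257900398&0.11701145552&0.251046140\\
     &0.01515145   &0.063479409&0.01451001   &0.061419661\\
\bottomrule
\end{tabular}
\end{center}
Multiplying out $\det(s+D_z)$ gives the following comparison, rounded to
eleven decimals.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\quad}c@{\qquad}c@{\quad}c}
\toprule
&$S_0$&$D_0$&$S_\zeta$&$D_\zeta$\\
\midrule
$e_2$&0.10797094437&0.10797094633&0.10350365724&0.10350365733\\
$e_3$&0.00143150276&0.00143150300&0.00131423210&0.00131423207\\
\bottomrule
\end{tabular}
\end{center}
All four cubics dominate $(s+0.1)^3$ coefficient by coefficient. Using
$|\log(\alpha/\beta)|\le|\alpha-\beta|/\min(\alpha,\beta)$ in
Lemma~\ref{lem:det}, we obtain for $z=0,\zeta$
\[
|H(S_z)-H(D_z)|\le\int_0^\infty
\frac{2\times10^{-9}\,s+3\times10^{-10}}{(s+0.1)^3}\,ds=2.5\times10^{-8}.
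\]
In the first table, passing from $z=0$ to $z=\zeta$ lowers Bob's sum by
$0.013917120$ and the sum for $D_z$ by $0.013915028$. The difference is
$2.092\times10^{-6}$, and the ten tabulated values contribute an error of at
most $10^{-8}$. Therefore
\[
|2R_2-2.092\times10^{-6}|\le6\times10^{-8},
\]
which places $R_2$ in the stated interval. Theorem~\ref{thm:main} for
$\mathbb Z_2^2$ gives $C^{(2)}\ge2R_2$.
\end{proof}

The nine logarithms can be checked without a computer. Each argument lies
within $0.6\%$ of one of $0.27$, $0.33$, $0.208$, $0.768$, $0.123$, $1/66$,
$0.774$, $0.117$ and $0.0145$. The logarithms of the primes up to $43$ and
three terms of the series for $\log(1+x)$ therefore suffice.

\section{Conclusion}

Given the ordinary cq coding theorem, the three theorems of \cite{HS} follow
from unitary invariance of entropy, the Cauchy--Schwarz inequality and one
scalar integral. Splitting Eve's states entry by entry gives exponential
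secrecy for every admissible code and every balanced universal$_2$ family
satisfying \eqref{eq:sacrifice}. The determinant formula gives both halves
of the nonadditivity witness. We have not recovered the sharper sandwiched
R\'enyi leakage bounds that \cite{HS} derives outside these theorem
statements, nor addressed its numerical comparisons at three and four uses.

\end{document}
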